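# The Limits of Conflict-Based Search for General Costs in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Continuous-time Conflict-Based Search (OC-CBS) comes with guarantees for objectives that are monotone and proper functions of the plan durations. In discrete time, conflict-based search can also charge agents for where and when they wait. This paper determines how much of that freedom survives in continuous time.

We consider sums of continuous, proper plan costs under regular pairwise conflicts. If delaying a move never lowers an agent's cost, a finite constraint tree always certifies the optimum. Conversely, any agent that violates this condition can be placed in a solvable three-agent instance, with non-geometric conflicts, on which no search with sound branching and single-agent bounds terminates. For sum-of-loss, and for every partial discount on waiting at the start, this failure already occurs with three discs on seven grid cells.

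A tolerance makes the tree finite, but not small. For $k\ge3$ discs on a ring with one discounted vertex, certifying the optimum within $\varepsilon$ takes $\Theta(\varepsilon^{1-k})$ leaves. If bounds on groups of up to $s$ agents are combined linearly, it takes $\Theta(\varepsilon^{1-\lceil k/s\rceil})$. For two agents with priced waiting, a finite tree always exists.

## 1. Introduction

Warehouse robots, taxiing aircraft and delivery drones must reach their goals without interfering with one another. *Multi-Agent Path Finding* (MAPF) asks for the cheapest way to do so. Cost need not mean time: a drone uses less energy on a landing pad than in the air.

A standard exact method for discrete-time MAPF is *Conflict-Based Search* (CBS) [1]. It plans each agent separately and resolves conflicts by branching in a *constraint tree* (CT). Its correctness depends little on how plans are priced. If each agent has finitely many plans below any given cost, the search ends on every solvable instance.

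Continuous time has proved more delicate. CCBS [2] carried the method over to the continuous-time problem, MAPF$_R$. Li et al. [3] then found that its stated branching rule need not terminate and that its implemented rule loses solutions. Combrink, Roselli and Fabian [4] repaired both defects with OC-CBS, which they prove exact and solution complete under finite precision. Their later AOC-CBS [5] adds task sequences, heterogeneous agents and an anytime optimality gap.

The guarantee in [4] covers every monotone and proper function of the plan durations. Several familiar objectives lie outside this class. *Sum-of-loss* [6] does not charge an agent while it is at its goal, and air traffic models charge less for delay on the ground than in the air [7]. Since the defects of CCBS were cured by a new branching rule, one might expect another rule, with a suitable single-agent planner, to handle these objectives too.

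The closest earlier results concern Pareto optima. Ghrist, O'Kane and LaValle [8, 9] proved finiteness results for the Pareto-optimal arrival times of robots on roadmaps with pairwise collisions. Jung and Ghrist [10] showed that acceleration bounds can produce continua of optima, although finiteness persists for two robots. Gordon, Filmus and Salzman [11] give upper bounds on the CT size in discrete time. In global optimization, the accumulation of branch-and-bound nodes near minimizers is known as the cluster problem [12]. We know of no earlier characterization of the costs for which a finite continuous-time CT exists.

This work gives such a characterization, together with tight bounds on the size of the tree when it fails. The lower bounds allow arbitrary constraints, any sound branching rule and a perfect single-agent planner.

1. **A counterexample.** With three discs on seven grid cells, no finite CT with single-agent bounds certifies the optimal sum-of-loss. The same holds when waiting at the start is discounted by any $\theta\in(0,1)$. Ordinary sum-of-costs is the case $\theta=0$ (Theorem 4.2).
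2. **A characterization.** For sums of continuous, proper costs under regular pairwise conflicts, such a CT is guaranteed exactly when each cost is non-decreasing in the start time of every move (Theorems 5.2 and 5.3). Necessity uses the non-geometric conflicts admitted in [4].
3. **A tight lower bound.** For $k\ge3$ discs on a ring with one vertex discounted by $\theta$, a gap of $\varepsilon$ requires at least $(k-1)!\,(\theta/\varepsilon)^{k-1}$ leaves. We also find the exact exponent when group bounds are combined linearly, as with pairwise heuristics and meta-agents. Even groups of $k-1$ agents do not give a finite exact tree (Theorem 6.3).

Section 2 fixes the model, and Section 3 formalizes what a terminating search must have proved. Sections 4, 5 and 6 establish the three results, and Section 7 concludes. Appendix A shows that priced waiting needs three agents to cause the failure.

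## 2. Background

This section recalls MAPF$_R$ as formulated in [2, 4], widens its class of objectives, and summarizes the search. Time is real-valued unless stated otherwise.

### 2.1. Problem Formulation

Each of $k$ agents has a start and a goal vertex in a finite directed graph. Edges are traversed by finitely many *move actions*, each with a fixed positive duration. Agents may wait at vertices for any length of time.

A *trajectory* is a sequence of moves $m_1,\dots,m_n$, with durations $D_1,\dots,D_n$, that leads from the start to the goal. A *plan* is a trajectory with *valid* start times $\mathbf t$, meaning that $t_1\ge0$ and $t_{l+1}\ge t_l+D_l$. Its *departure time* is $d=t_1$ and its *duration* is $a=t_n+D_n$. Both are $0$ if $n=0$. From time $a$ on, the agent stays at its goal.

An agent's *state* is either a vertex, or a move in progress together with the time elapsed on it. The state space thus consists of one interval per move, glued together at the vertices. Its *pieces* are the vertices and the open intervals.

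Conflicts are pairwise and depend only on the two states. As in [4], they need not be geometric. The start states are conflict-free, and we assume the following throughout.

**Regularity.** For any two agents, the conflicting pairs of states form an open set. Its intersection with any product of two pieces has finitely many connected components.

Openness expresses that touching is not a conflict. Discs moving in straight lines at constant speed satisfy the assumption.

A *joint plan* consists of one plan per agent, and a *solution* is a joint plan that is never in conflict. For fixed trajectories, the state at a given time is continuous in the start times. The solutions therefore form a closed set of start-time vectors. We consider only solvable instances.

### 2.2. Cost Functions

Agent $i$ assigns a cost $c_i\ge0$ to each plan. For each trajectory, this cost is continuous in the start times. The objective is $\sigma=\sum_i c_i$, and $\sigma^*$ is its infimum over all solutions.

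**Definition 2.1 (Proper and time-monotone costs).** A cost is *proper* if plans of bounded cost have bounded duration. It is *time-monotone* if, for every trajectory, $\mathbf t\le\mathbf t'$ coordinatewise implies $c(\mathbf t)\le c(\mathbf t')$.

Time-monotone costs correspond to the regular performance measures of scheduling theory [13]. We use three examples.

- **Ground holding** has cost $a-\theta d$ for a constant $\theta<1$. It is proper, and it is time-monotone when $\theta\le0$.
- **Sum-of-loss** charges the total time during which the agent is not at its goal.
- **Priced waiting** charges $1$ per unit of time spent moving, and $w_i(v)>0$ per unit of time spent waiting at $v$ before time $a$. It is proper.

### 2.3. Continuous-Time Conflict-Based Search

A CT node $N$ carries a set of constraints, and $\mathcal S(N)$ denotes the solutions that satisfy them. The root is unconstrained. The value of a node is the sum of the agents' individual optimal costs under its constraints. The search repeatedly selects a leaf of least value. It stops if that leaf's plans are conflict-free and branches otherwise.

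A branching is *sound* if every solution in $\mathcal S(N)$ is permitted by some child. OC-CBS uses two kinds of constraint:

- A *motion constraint* $\langle i,m,I\rangle$ forbids agent $i$ to start move $m$ during the interval $I$.
- A *vertex constraint* $\langle i,v,I\rangle$ forbids agent $i$ to be at $v$ during $I$.

Two constraints form a *sound pair* if no solution violates both. Giving one to each of two children is then a sound branching.

## 3. Preliminaries

We now describe the tree that remains when a search stops. We then give a criterion under which no such tree exists, and a general upper bound on its size.

### 3.1. Certificates

For a set $A$ of agents, write $c_A=\sum_{i\in A}c_i$. Given $s\ge1$, a *group* is a nonempty set of at most $s$ agents.

**Definition 3.1 (Certificate).** An *$\varepsilon$-certificate of order $s$* is a finite CT with sound branchings and arbitrary constraints, in which every leaf $N$ has numbers $b_N(A)\in[0,\infty]$, one per group, such that
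$$b_N(A)\le c_A(\Pi)\qquad\text{for all }\Pi\in\mathcal S(N),\tag{1}$$
$$\inf\Big\{\sum_i z_i:\ \sum_{i\in A}z_i\ge b_N(A)\text{ for every group }A\Big\}\ \ge\ \sigma^*-\varepsilon.\tag{2}$$
Let $L_s(\varepsilon)$ be the least number of leaves in such a certificate, or $\infty$ if there is none.

For $s=1$, the left side of (2) is $\sum_i b_N(\{i\})$. When the search of Section 2.3 stops, every leaf has value at least the cost of the returned solution. With sound branching, its tree is therefore a $0$-certificate of order $1$. **Hence $L_1(0)=\infty$ rules out termination under every sound branching rule.** Likewise, an anytime search that proves a gap of $\varepsilon$ has built an $\varepsilon$-certificate.

Order $2$ includes heuristics that combine pairwise bounds by linear programming, such as the linear relaxation of the weighted dependency graph heuristic [14]. Order $s$ includes meta-agents [1] of size at most $s$, which may differ between leaves.

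### 3.2. An Obstruction and an Upper Bound

**Lemma 3.1 (Obstruction).** *Let $\Pi^*$ be an optimal solution, and let $\Pi^1,\Pi^2,\dots$ be solutions whose cost vectors converge to that of $\Pi^*$. If some agent $i$ has $c_i(\Pi^n)<c_i(\Pi^*)$ for all $n$, then $L_1(0)=\infty$.*

*Proof.* In a finite CT with sound branchings, some leaf $N$ permits infinitely many $\Pi^n$. By (1), $b_N(\{j\})\le c_j(\Pi^*)$ for every $j$, with strict inequality for $j=i$. These bounds sum to less than $\sigma^*$. ∎

The upper bound uses the idea of enumerating cost vectors, as in Increasing Cost Tree Search [15].

**Lemma 3.2 (Upper bound).** *Let $q=\lceil k/s\rceil$ and $\varepsilon>0$. Every instance satisfies $L_s(\varepsilon)\le\lceil q\sigma^*/\varepsilon\rceil^{q-1}+q-1$.*

*Proof.* Partition the agents into groups $A_1,\dots,A_q$ and put $h=\varepsilon/q$. For each $g<q$, give the root a child with the constraint $c_{A_g}\ge\sigma^*$.

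For each integer vector $(n_1,\dots,n_{q-1})$ with $0\le n_g<\lceil\sigma^*/h\rceil$, add a child with the constraints $hn_g\le c_{A_g}<h(n_g+1)$. Every solution in this child has $c_{A_q}\ge\sigma^*-\sum_g h(n_g+1)$. The $q$ group bounds therefore sum to at least $\sigma^*-\varepsilon$. Together, the children permit all solutions. ∎

## 4. A Counterexample

This section shows that the obstruction occurs under the benchmark conventions of [4]. Agents are discs of radius $\sqrt2/4$ that move at unit speed. Write $\rho=1/\sqrt2$ for their diameter. The graph is the following undirected part of the unit grid, with junction $u=(0,0)$.

```
(-1,0) --- u --- (1,0) --- (2,0)
           |
        (0,-1)        agent 1:  u      to  u
           |          agent 2:  (0,-1) to (2,0)
        (0,-2)        agent 3:  (0,-3) to (1,0)
           |
        (0,-3)
```

For $x\in[0,1]$, define a joint plan $\Pi_x$ as follows.

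- Agent 1 leaves for $(-1,0)$ at time $x$ and starts back at time $2+\rho$.
- Agent 2 leaves at time $x$ and goes to its goal without stopping.
- Agent 3 leaves at time $0$ and goes to its goal without stopping.

**Lemma 4.1 (Feasibility).** *Every $\Pi_x$ is a solution.*

*Proof.* Any path in this graph turns at most once. Points at least $1$ apart along the graph are thus at least $\rho$ apart in the plane.

Agent 2 is always at least $1$ ahead of agent 3 along the graph. Until time $2+\rho$, agent 1 is at least $1$ from both along the graph.

For $t\ge2+\rho$, agent 1 has first coordinate $\min(t-3-\rho,0)$. The other two have first coordinate at least $\max(0,\min(t-3,1))$. The difference is at least $\rho$. ∎

**Theorem 4.2 (Non-termination on a grid).** *On this instance:*

1. *Ground holding has $L_1(0)=\infty$ for every $\theta\in(0,1)$.*
2. *Sum-of-loss has $L_1(\varepsilon)\ge1/\varepsilon$ for every $\varepsilon>0$, and hence $L_1(0)=\infty$.*

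*Proof.* Two facts hold in every solution.

(a) Visits to $u$ by different agents are at least $\rho$ apart in time, because speeds are at most $1$.

(b) If an agent reaches $u$ from the south at time $T$, no other agent is at $u$ during $(T-1,T]$. Indeed, suppose another agent is there at time $T-2g$ with $0\le g<1/2$. At time $T-g$, the first agent is at $(0,-g)$ and the other is on the graph within distance $g$ of $u$. They are then at most $g\sqrt2<\rho$ apart.

Now take any solution. Let agents 2 and 3 first reach $u$ at times $1+x$ and $3+y$, so that $x,y\ge0$. Agent 2 gets there first, and (b) gives $y\ge x-1$.

*Ground holding.* Facts (a) and (b) give $a_1\ge3+y+\rho$ and $d_1\le x$. Travel times give $a_2\ge3+x$, $d_2\le x$, $a_3\ge4+y$ and $d_3\le y$. With $x'=\min(x,1)$ we have $0\le x-x'\le y$, so
$$\sigma\ \ge\ 10+\rho+(1-2\theta)x+(2-\theta)y\ \ge\ 10+\rho+(1-2\theta)x'.$$
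The cost vector of $\Pi_x$ is $(3+\rho-\theta x,\ 3+(1-\theta)x,\ 4)$, so the right side equals $\sigma(\Pi_{x'})$.

If $\theta\le1/2$, then $\Pi_0$ is optimal, and Lemma 3.1 applies to agent 1 as $x\downarrow0$. If $\theta>1/2$, then $\Pi_1$ is optimal, and the lemma applies to agent 2 as $x\uparrow1$.

*Sum-of-loss.* Agents 2 and 3 pay at least $3+x$ and $4$. Agent 1 is absent from $u$ during $(x,1+x]$ and during $[3+y,3+y+\rho)$. If it does not return in between, it pays at least $3+\rho-x$. Otherwise it makes two excursions and pays at least $4>3+\rho-x$. Hence $\sigma\ge10+\rho$.

The cost vector of $\Pi_x$ is $(3+\rho-x,\ 3+x,\ 4)$, so every $\Pi_x$ is optimal. If a leaf permits $\Pi_x$ and $\Pi_{x''}$, its bounds sum to at most $\sigma^*-|x-x''|$. The parameters permitted by one leaf thus lie in an interval of length $\varepsilon$, and these intervals cover $[0,1]$. ∎

## 5. Characterizing the Certifiable Costs

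This section shows that time-monotonicity is the dividing line. Section 5.1 proves it sufficient, using only motion and vertex constraints. Section 5.2 proves it necessary, even when all constraints are allowed.

### 5.1. Sufficiency

The argument starts from the scheduling principle that a fixed precedence order has an earliest schedule [13]. The additional step is to enforce that schedule with finitely many sound pairs.

Fix a trajectory for each agent, and let $e,f$ range over the occurrences of moves in them. For $f$ and $e$ belonging to different agents, define $\Omega_{fe}$ as the set of differences $\alpha-\alpha'$ such that

- $\alpha\in[0,D_f)$ and $\alpha'\in(0,D_e]$, and
- the state $\alpha$ time units into $f$ conflicts with the state $\alpha'$ time units into $e$.

By Regularity, $\Omega_{fe}$ is a finite union of intervals. If $t_e-t_f\in\Omega_{fe}$, the two agents conflict.

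Given a solution $\mathbf t^0$, put
$$\beta_{fe}=\sup\{\omega\in\Omega_{fe}:\omega<t^0_e-t^0_f\},$$
with $\sup\varnothing=-\infty$. Let $Z$ be the set of valid $\mathbf t$ with $t_e-t_f\ge\beta_{fe}$ for all such ordered pairs. It contains $\mathbf t^0$.

**Lemma 5.1 (Earliest solution).** *Every element of $Z$ is a solution, and $Z$ has a least element $\mathbf t^*$. In $\mathbf t^*$, every move is reached from a move starting at time $0$ by a chain of tight inequalities of $Z$.*

*Proof.* Take a point along agent $i$'s trajectory and a point along agent $j$'s whose states conflict. Under $\mathbf t^0$, one agent leaves its point strictly before the other reaches its own. Say $i$ leaves first.

Then $i$ leaves at time $t_f+\alpha$ and $j$ arrives at time $t_e+\alpha'$, where $f$, $e$, $\alpha\in[0,D_f)$ and $\alpha'\in(0,D_e]$ depend only on the two points. We have $\alpha-\alpha'<t^0_e-t^0_f$. For $\mathbf t\in Z$ we also have $\alpha-\alpha'\le\beta_{fe}\le t_e-t_f$.

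So $i$ still leaves strictly first under $(1-\lambda)\mathbf t+\lambda\mathbf t^0$, for every $\lambda\in(0,1]$. The two points were arbitrary, so these vectors are solutions. By closedness, $\mathbf t$ is a solution too.

The set $Z$ is closed, bounded below, and closed under coordinatewise minimum. It therefore has a least element. If some moves were not reached by tight chains, all of them could start slightly earlier, contradicting minimality. ∎

**Theorem 5.2 (Sufficiency).** *If every agent's cost is proper and time-monotone, then $L_1(0)<\infty$. The certificate can be taken to be a binary CT that branches only on sound pairs of motion and vertex constraints.*

*Proof.* Say that a pair of constraints *excludes* a joint plan if the plan violates both. We first prove a local statement.

> Every joint plan $\mathbf t^0$ has a neighborhood, among joint plans with the same trajectories, and a finite set of sound pairs with the following property. Each $\mathbf t$ in the neighborhood is excluded by one of the pairs or is coordinatewise at least some solution.

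*Case 1: $\mathbf t^0$ has a conflict.* The times at which the two agents conflict form an open set that does not contain $0$. Their joint state is not constant on a component of this set, because it is conflict-free at the left endpoint. So there is a conflict time $T$ at which one agent $i$ is strictly inside a move $f$, and the other agent $j$ is strictly inside a move $e$ or a wait at a vertex $v$.

Pair $\langle i,m_f,[t^0_f-\eta,t^0_f+\eta)\rangle$ with $\langle j,m_e,[t^0_e-\eta,t^0_e+\eta)\rangle$ or with $\langle j,v,[T-\eta,T+\eta)\rangle$, respectively. Conflicts are open, so this pair is sound for small $\eta>0$. It excludes every $\mathbf t$ close enough to $\mathbf t^0$.

*Case 2: $\mathbf t^0$ is a solution.* Take $\mathbf t^*$ from Lemma 5.1. Suppose that $t^0_e-t^0_f=\beta_{fe}$, where $f$ belongs to agent $i$ and $e$ to agent $j$. Then $\beta_{fe}$ lies outside $\Omega_{fe}$ and is a limit from below of its elements. As $\Omega_{fe}$ is a finite union of intervals, it contains $(\beta_{fe}-2\eta,\beta_{fe})$ for small $\eta>0$. Hence
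$$\langle i,m_f,[t^0_f,t^0_f+\eta)\rangle,\qquad\langle j,m_e,[t^0_e-\eta,t^0_e)\rangle\tag{3}$$
is a sound pair. Choose one $\eta$ that works for all such $(f,e)$ and is smaller than every positive coordinate of $\mathbf t^0-\mathbf t^*$.

Let $\mathbf t$ be valid, with $\|\mathbf t-\mathbf t^0\|_\infty<\eta$ and $\mathbf t\not\ge\mathbf t^*$. Follow a tight chain to a move that starts earlier in $\mathbf t$ than in $\mathbf t^*$, and let $e$ be the first such move on the chain. Since $t^*_e>t_e\ge0$, it has a predecessor $f$, and $t_f\ge t^*_f$.

Thus $\mathbf t$ violates the inequality that links $f$ to $e$. Because $\mathbf t$ is valid, this inequality links different agents, so $t^*_e=t^*_f+\beta_{fe}$.

From $t^0_e-\eta<t_e<t^*_e$ and the choice of $\eta$, we get $t^0_e=t^*_e$. It follows that
$$t^0_f\le t^0_e-\beta_{fe}=t^*_f\le t^0_f,$$
so equality holds throughout. The pair (3) is therefore defined for $(f,e)$, and it excludes $\mathbf t$. This proves the local statement.

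By properness and continuity, the joint plans of cost at most $\sigma^*$ use finitely many trajectories and form a compact set. Cover this set by finitely many of the neighborhoods. Branch on all their sound pairs in turn, using one level of the CT per pair.

A joint plan permitted at a leaf is excluded by none of these pairs. It either costs more than $\sigma^*$ or is coordinatewise at least some solution. In the second case, time-monotonicity shows that it costs at least $\sigma^*$. Every leaf therefore has value at least $\sigma^*$. ∎

The theorem asserts that a finite tree exists; it does not analyze a particular solver. Together with Theorem 4.2, it shows that ground holding guarantees a finite tree exactly when $\theta\le0$. Sum-of-costs lies on the boundary.

### 5.2. Necessity

**Theorem 5.3 (Necessity).** *Take any agent, on any graph, whose cost is not time-monotone. One can add two agents, each paying its plan duration on its own graph component, and choose regular pairwise conflicts so that the instance is solvable and $L_1(0)=\infty$.*

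*Proof.* Let $c$ be the given cost. Some trajectory has valid start times $\mathbf t\le\mathbf t'$ with $c(\mathbf t)>c(\mathbf t')$. Add a small positive multiple of $(1,2,\dots,n)$ to both. This preserves the inequality and makes the wait before every move positive.

Change $\mathbf t$ into $\mathbf t'$ by raising one coordinate at a time, from the last to the first. All waits stay positive, and raising some coordinate $l$ lowers the cost. During that step, let $\xi$ be the largest value of the coordinate at which the cost is maximal. Then $\xi<t'_l$.

Choose $0<\eta<\min(D_l,t'_l-\xi)$. For $x\in[0,\eta]$, let $\pi_x$ be the plan of that step whose $l$-th move starts at $\xi+x$. Then
$$c(\pi_x)<c(\pi_0)\qquad\text{for }0<x\le\eta.\tag{4}$$

Call the given agent 1, and add two agents that never conflict with each other.

- The *escort* has a single move, whose duration $H$ exceeds that of every $\pi_x$. When it has progressed $\alpha\in[0,H]$, it conflicts with agent 1 unless agent 1 is in the state that some $\pi_x$ prescribes at time $\alpha$.
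- The *follower* has a directed path of $l$ moves, copies of $m_1,\dots,m_l$. Until it reaches its goal, it conflicts with agent 1 unless the two are in corresponding states.

The permitted pairs of states form closed, piecewise linear sets, so Regularity holds.

Suppose the escort leaves at time $y$, and measure time from that moment. For each $e$, let $W_e$ be the open window during which move $e$ is in progress under some $\pi_x$. These windows have disjoint closures. The length of $W_e$ is $D_e$ for $e\ne l$, and that of $W_l$ is $D_l+\eta<2D_l$.

In a solution, agent 1 is at a vertex outside the windows. Within $W_e$ it can execute only $m_e$, and it must be doing so at the midpoint. It therefore executes exactly one move per window, so it follows some $\pi_x$ delayed by $y$. The follower must move simultaneously with the first $l$ moves of agent 1.

Conversely, every $(x,y)\in[0,\eta]\times[0,\infty)$ gives a solution in this way. The escort pays $H+y$ and the follower pays $\xi+x+D_l+y$. By continuity, an optimal pair $(x^*,y^*)$ exists.

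If $x^*>0$ or $y^*>0$, decreasing that parameter slightly lowers the follower's cost. If $x^*=y^*=0$, increasing $x$ slightly lowers the cost of agent 1, by (4). Lemma 3.1 applies in both cases. ∎

In particular, the theorem applies to a cost that depends only on the duration but rewards delaying the final move of some plan. The Monotonicity assumption of [4] therefore cannot be dropped by changing the branching rule or the single-agent planner.

## 6. The Size of Approximate Certificates

By Lemma 3.2, any positive tolerance makes a finite tree possible. This section shows that the exponent in that lemma is attained with identical discs and a single discounted vertex. We construct the instance, exhibit a $(k-1)$-dimensional family of optimal solutions, and count the leaves needed to cover it.

### 6.1. The Ring

Let $k\ge3$, $n=2k+2$ and $\theta\in(0,1)$. Place $n$ equally spaced vertices on a circle, labeled modulo $n$. There is one move from each vertex $z$ to $z+1$, along the arc at constant speed. The move from $0$ to $1$ takes $7$ time units, and every other move takes $1$. Agents are discs whose diameter equals the distance between neighboring vertices.

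Waiting has price $1-\theta$ at the vertex $u=-2$ and price $1$ elsewhere. Agent $j<k$ starts at $-1-j$ and has goal $k-j$. Agent $k$ starts and ends at vertex $0$. As $u$ is nobody's goal,
$$c_j=a_j-\theta\cdot(\text{time that agent }j\text{ spends at }u).$$
Informally, the slow edge creates a queue, and the agents take turns at the cheap vertex while they wait.

Unroll the circle, and let $p_j(t)\in\mathbb R$ be agent $j$'s position, measured in edges. Take $p_j(0)=-1-j$ for $j<k$ and $p_k(0)=-n$, and put $p_0=p_k+n$. By continuity, a joint plan is a solution if and only if
$$p_{j-1}(t)\ge p_j(t)+1\qquad\text{for all }t\ge0\text{ and }j=1,\dots,k.\tag{5}$$
Let $g_j$ be the travel time from vertex $0$ to agent $j$'s goal, so that $g_k=0$. Put $a^*_j=7j+g_j$.

**Lemma 6.1 (Cost bound).** *Every solution has $\sigma\ge\sum_j a^*_j-\theta(6k-1)$.*

*Proof.* Positions never decrease, so agent $j<k$ ends with $p_j\ge k-j$. By (5), $p_0$ ends at a positive multiple of $n$, so $p_k$ ends at $0$ or beyond. Every agent thus visits $u$ and reaches position $0$.

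The position $p_0$ reaches $1$ no earlier than time $7$. Each $p_j$ can reach $0$ only once $p_{j-1}$ has reached $1$, and it needs $7$ more units to reach $1$ itself. Hence $p_j$ reaches $0$ no earlier than time $7j$, and $a_j\ge a^*_j$.

Let $\lambda$ be the last time at which any agent is at $u$, and let $j$ be that agent. Then $a_j\ge\lambda+2+g_j\ge a^*_j+\lambda-(7k-2)$.

The occupant of $u$ changes at least $k-1$ times, and each change leaves $u$ vacant for at least one time unit. The total time spent at $u$ is therefore at most $\lambda-(k-1)$. Hence
$$\sigma\ge\sum_j a^*_j+\max(0,\lambda-7k+2)-\theta(\lambda-k+1).$$
The right side is smallest at $\lambda=7k-2$. ∎

### 6.2. A Continuum of Optimal Solutions

For $x\in[0,1]^{k-1}$, put $x_k=1$ and $h_j=7j-3+x_j$. Define a joint plan $\Pi_x$ as follows.

1. Agent $k$ first runs from $-n$ to $-1-k$, arriving at time $k+7$.
2. Each agent $j\ge2$ waits at $-1-j$ until time $h_{j-1}+2-j$. It then runs to $u$, arriving at time $h_{j-1}+1$. Agent 1 starts at $u$.
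3. Each agent $j$ leaves $u$ at time $h_j$, waits at $-1$ until time $7j-1$, and then runs to its goal.

Steps 1 and 2 are consistent, because $k+7\le6k-8\le h_{k-1}+2-k$ for $k\ge3$.

**Lemma 6.2 (Optimal family).** *Every $\Pi_x$ is an optimal solution. With the convention $x_0=2$,*
$$c_j(\Pi_x)=a^*_j-\theta(6+x_j-x_{j-1}).\tag{6}$$

*Proof.* We check (5) for each $j$ over five consecutive time ranges. For $j=1$ the first range is omitted and the second starts at time $0$.

- For $t\le h_{j-1}+1$, we have $p_j\le\max(-1-j,\ t-h_{j-1}-3)$. Agent $j-1$ starts at $-j$, has speed at most $1$, and reaches $-1$ at time $h_{j-1}+1$. So $p_{j-1}\ge\max(-j,\ t-h_{j-1}-2)$.
- From then until $h_j$, we have $p_j=-2$ and $p_{j-1}\ge-1$.
- On $[h_j,7j-1]$, we have $p_j\le-1$ and $p_{j-1}\ge0$.
- On $[7j-1,7j]$, we have $p_j=t-7j$ and $p_{j-1}=1+(t-7j)/7\ge p_j+1$.
- For $t\ge7j$, $p_j$ repeats the motion of $p_{j-1}$ seven time units later, which keeps it at least one edge behind. It stops at $k-j$, while $p_{j-1}$ runs on to at least $k-j+1$.

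Agent $j$ has duration $a^*_j$ and spends time $6+x_j-x_{j-1}$ at $u$. These times sum to $6k-1$, so $\Pi_x$ meets the bound of Lemma 6.1. ∎

### 6.3. Counting Leaves

**Theorem 6.3 (Tight certificate size).** *Let $1\le s<k$ and $q=\lceil k/s\rceil$. On the ring, for every $\varepsilon>0$,*
$$L_1(\varepsilon)\ge(k-1)!\left(\frac{\theta}{\varepsilon}\right)^{k-1}\qquad\text{and}\qquad L_s(\varepsilon)\ge\left(\frac{\theta}{2^k\varepsilon}\right)^{q-1}.$$
*In particular, $L_s(0)=\infty$. For fixed $k$, $s$ and $\theta$, we have $L_s(\varepsilon)=\Theta(\varepsilon^{1-q})$ as $\varepsilon\to0$.*

*Proof.* For a leaf $N$, let $X_N=\{x:\Pi_x\in\mathcal S(N)\}$. These sets cover the unit cube, so it suffices to enclose each nonempty $X_N$ in a polytope of small volume.

Write $c(x)$ for the vector given by (6). It defines an affine bijection from $\mathbb R^{k-1}$ onto the hyperplane $\sum_j c_j=\sigma^*$. Its linear part is $\theta$ times an integer matrix.

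*Order 1.* On $X_N$, the numbers $c_j(x)-b_N(\{j\})$ are nonnegative and sum to at most $\varepsilon$. So $(c_1,\dots,c_{k-1})$ lies in a simplex of volume $\varepsilon^{k-1}/(k-1)!$. The map from $x$ to these coordinates has determinant $\pm\theta^{k-1}$, which gives the first bound.

*Order $s$.* Call a group $A$ *thin* if $c_A(x)\le b_N(A)+2^k\varepsilon$ throughout $X_N$. We claim that every agent $i$ belongs to a thin group.

Suppose not. For each group $A\ni i$, choose $x^A\in X_N$ with $c_A(x^A)>b_N(A)+2^k\varepsilon$. Let $z$ be the average of the vectors $c(x^A)$, of which there are fewer than $2^k$. By (1), $z$ satisfies every group inequality in (2), and those containing $i$ have slack greater than $\varepsilon$. Its coordinates sum to $\sigma^*$. Lowering $z_i$ by slightly more than $\varepsilon$ contradicts (2), and the claim follows.

Take an inclusion-minimal cover of the agents by thin groups. It has at least $q$ members, and each member contains an agent that lies in no other. The indicator vectors of any $q-1$ members $A_1,\dots,A_{q-1}$, together with the all-ones vector, are therefore linearly independent.

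It follows that $x\mapsto(c_{A_1}(x),\dots,c_{A_{q-1}}(x))$ has rank $q-1$. By integrality, one of its maximal minors has absolute value at least $\theta^{q-1}$. On $X_N$, each of its coordinates ranges over an interval of length at most $2^k\varepsilon$.

Integrate first over the $q-1$ variables of that minor. This shows that the points of the unit cube satisfying these range conditions have volume at most $(2^k\varepsilon/\theta)^{q-1}$, which gives the second bound. Lemma 3.2 supplies the matching upper bound. ∎

The proof uses only optimal solutions. It therefore also applies to branching rules that discard suboptimal solutions, provided that they keep all optimal ones.

### 6.4. Finite-Precision Considerations

The growth does not depend on times that a machine cannot represent. Restrict the coordinates of $x$ to multiples of some $h>\varepsilon/\theta$. If two such vectors first differ in coordinate $j$, then by (6) their costs $c_j$ differ by more than $\varepsilon$. No leaf of an order-$1$ certificate can permit both.

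For example, take four agents on ten vertices, with $\theta=1/2$, $\varepsilon=10^{-6}$ and $h=2^{-18}$. All start times involved are exact in double precision, and every order-$1$ certificate has more than $2^{54}$ leaves. Without the discount, Theorem 5.2 gives one finite tree that works for every $\varepsilon$.

## 7. Conclusions

For sums of continuous, proper costs under regular pairwise conflicts, finite constraint trees with single-agent bounds extend from plan durations to all time-monotone costs, and no further. An arbitrarily small discount on waiting can make every sound branching rule fail to terminate. A tolerance $\varepsilon$ restores finiteness, at a worst-case price of $\Theta(\varepsilon^{1-k})$ leaves for $k\ge3$ agents.

These results limit a way of proving optimality, and they are not computational hardness results. They do not cover rules that discard optimal solutions by dominance. Nor do they cover bounds that transfer cost between agents through dual prices, as in branch-and-cut-and-price [16]. Such bounds are a natural starting point for an exact decoupled solver for energy objectives in continuous time.

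## Appendix A. Two Agents

The assumption $k\ge3$ in Theorem 6.3 cannot be removed. The proof uses the coordination diagram of [17]. The conclusion parallels the two-robot finiteness in [10], which concerns arrival times under acceleration bounds.

**Theorem A.1 (Two agents).** *Every two-agent instance with priced waiting has $L_1(0)<\infty$.*

*Proof.* We find finitely many vectors $z$ with $z_1+z_2\ge\sigma^*$ such that every solution's cost vector is coordinatewise at least one of them. The root then gets one child per vector, with the constraints $c_1\ge z_1$ and $c_2\ge z_2$.

The vectors $(\sigma^*,0)$ and $(0,\sigma^*)$ cover all solutions in which some agent pays at least $\sigma^*$. By properness, the remaining solutions use finitely many pairs of trajectories. Fix one such pair.

Let $p_i(t)$ now denote the time that agent $i$ has spent moving by time $t$. A solution traces a monotone path $(p_1,p_2)$ through a rectangle, which the endpoints of the moves divide into a grid. Delete every finite period during which both agents wait. This preserves the path and raises neither cost. The path now determines the plans. It crosses open cells with slope $1$ and otherwise runs along grid lines.

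List the open cells and grid points that the path visits, and let $o_0,\dots,o_r$ be the values of $p_2-p_1$ on them. Between consecutive entries, one of three things happens:

- The path passes directly between a cell and its corner, and $o_h=o_{h-1}$.
- Agent 1 waits at a vertex for time $o_h-o_{h-1}\ge0$, along one side of a cell.
- Agent 2 waits at a vertex for time $o_{h-1}-o_h\ge0$, along one side of a cell.

The *type* of the path records this list and the sides used. For each cell, it also records the maximal interval of conflict-free offsets that contains $o_h$. For each side, it records the maximal conflict-free interval that contains the run along that side. By Regularity, there are finitely many types.

The paths of one type are described by interval bounds on the individual $o_h$, together with the above relations between neighbors. Let $P$ be the closure of this set, which is a polytope. Start times and costs are affine in $o$, and by closedness every point of $P$ gives a solution.

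Each tight constraint of $P$ fixes a coordinate or equates two neighbors, and $o_0$ and $o_r$ are fixed. Every edge of $P$ is therefore parallel to the indicator vector of a block of consecutive interior coordinates. Moving along the edge changes only the two waits at the ends of that block.

If both waits belong to one agent, the other agent's cost stays constant. If they belong to different agents, the formulas above show that both lengthen or both shorten. So along no edge does one cost rise while the other falls.

The cost vectors of $P$ form a convex polygon, possibly degenerate. Each of its edges is parallel to the image of an edge of $P$, so none has negative slope. The polygon therefore has a point that minimizes both coordinates. This point is the cost vector of a solution, so its coordinates sum to at least $\sigma^*$. Taking one such point per type completes the proof. ∎

## References

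[1] G. Sharon, R. Stern, A. Felner, N. R. Sturtevant, Conflict-based search for optimal multi-agent pathfinding, Artificial Intelligence 219 (2015).

[2] A. Andreychuk, K. Yakovlev, P. Surynek, D. Atzmon, R. Stern, Multi-agent pathfinding with continuous time, Artificial Intelligence 305 (2022).

[3] A. Li, Z. Chen, D. Harabor, M. Vered, CBS with continuous-time revisit, arXiv:2501.07744 (2025).

[4] A. Combrink, S. F. Roselli, M. Fabian, Optimal multi-agent path finding in continuous time, arXiv:2508.16410 (2025).

[5] A. Combrink, S. F. Roselli, M. Fabian, AOC-CBS: Anytime-optimal continuous-time conflict-based search for generalised multi-agent path finding, arXiv:2608.08175 (2026).

[6] K. Okumura, Improving LaCAM for scalable eventually optimal multi-agent pathfinding, IJCAI (2023).

[7] D. Bertsimas, S. Stock Patterson, The air traffic flow management problem with enroute capacities, Operations Research 46 (1998).

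[8] R. Ghrist, J. M. O'Kane, S. M. LaValle, Computing Pareto optimal coordinations on roadmaps, International Journal of Robotics Research 24 (2005).

[9] R. Ghrist, S. M. LaValle, Nonpositive curvature and Pareto optimal coordination of robots, SIAM Journal on Control and Optimization 45 (2006).

[10] J. B. Jung, R. Ghrist, Pareto optimal multi-robot coordination with acceleration constraints, ICRA (2008).

[11] O. Gordon, Y. Filmus, O. Salzman, Revisiting the complexity analysis of conflict-based search: New computational techniques and improved bounds, arXiv:2104.08759 (2021).

[12] K. Du, R. B. Kearfott, The cluster problem in multivariate global optimization, Journal of Global Optimization 5 (1994).

[13] R. W. Conway, W. L. Maxwell, L. W. Miller, Theory of Scheduling, Addison-Wesley (1967).

[14] J. Li, A. Felner, E. Boyarski, H. Ma, S. Koenig, Improved heuristics for multi-agent path finding with conflict-based search, IJCAI (2019).

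[15] G. Sharon, R. Stern, M. Goldenberg, A. Felner, The increasing cost tree search for optimal multi-agent pathfinding, Artificial Intelligence 195 (2013).

[16] E. Lam, P. Le Bodic, D. Harabor, P. J. Stuckey, Branch-and-cut-and-price for multi-agent pathfinding, IJCAI (2019).

[17] P. A. O'Donnell, T. Lozano-Pérez, Deadlock-free and collision-free coordination of two robot manipulators, ICRA (1989).
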